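# Fastest Finite Identification and Two-Element Languages

Claude

*Autonomous unpublished manuscript*

In finite identification a learner reads the elements of an unknown language one at a time and is allowed a single guess. The guess is safe once the data fit only one language in the class. A finite sample with this property is a *definite finite tell-tale set*, or DFTT (Lange & Zeugmann, 1992; Mukouchi, 1992). If a class can be finitely identified by a recursive learner, two questions of efficiency arise:

1. Can a recursive learner always answer as soon as the data contain a DFTT?
2. Can a recursive teacher always supply a DFTT of the smallest size?

Gierasimczuk and de Jongh answered both questions negatively, with one class. This is the culminating result of the chapter *On the Complexity of Conclusive Update* (Gierasimczuk, 2010, Theorem 6.4.12; see also Gierasimczuk & de Jongh, 2013), and it is the theorem for which we give a simpler proof.

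Their proof starts from two disjoint, recursively inseparable r.e. sets. These are presented by recursive relations $R$ and $R'$ with unique witnesses, and the languages are

$$\{2i,2i+1\}\cup\{2j \mid R(j,i)\}\cup\{2j+1\mid R'(j,i)\}.$$

At most one of the markers $2i$, $2i+1$ reappears in another language. An optimal learner or teacher would select a marker that does not, and this selection would separate the two r.e. sets.

We keep their idea that an element stops being a tell-tale when it reappears later in the class. The pair of inseparable sets, the witness relations and the separation argument can all be dropped. For any nonrecursive r.e. set $K$ it is enough to take

$$\{a,n\}\ \text{ for all } n, \qquad \{b,n\}\ \text{ for } n\in K.$$

The same chapter uses the Halting Problem, in Theorem 6.4.9 and Proposition 6.4.10, to show that the collection of *all* minimal, or all minimal-size, DFTTs of a language need not be computable. Those results do not exclude a fastest learner. Finite identification of classes of finite languages of equal size is studied by de Jongh & Vargas Sandoval (2018; see also Vargas Sandoval, 2020). DFTTs are also the positive-data form of the teaching sets of Goldman & Kearns (1995), whose arithmetical complexity is analyzed by Beros, Gao & Zilles (2016). Our point of comparison is the proof in the chapter, the simplest earlier proof known to us. We have not been able to consult the full text of the journal version or of the work of de Jongh and Vargas Sandoval.

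Section 1 fixes the definitions. Section 2 contains the theorem and its complete proof. Section 3 adds two observations on which that proof does not depend.

## 1 Basic Definitions

A *language* is a nonempty subset of $\mathbb N$. A *class* is an indexed family $\mathcal C=\{S_i\mid i\in\mathbb N\}$ of distinct languages, that is, one for which "$x\in S_i$" is decidable uniformly in $x$ and $i$. A *text* for $S_i$ is an infinite sequence $\varepsilon$ whose entries are exactly the elements of $S_i$. We write $\varepsilon{\restriction}m$ for its first $m$ entries, and $\mathrm{set}(\sigma)$ for the set of entries of a sequence $\sigma$. A *learner* maps finite sequences to $\mathbb N\cup\{\uparrow\}$, where $\uparrow$ stands for "no answer".

**Definition 1.1.** *A class $\mathcal C$ is* finitely identifiable *if some recursive learner, for every $i$ and every text for $S_i$, answers on exactly one initial segment of the text, and that answer is $i$.*

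**Definition 1.2** (Mukouchi 1992; Gierasimczuk 2010)**.** *A* DFTT *of $S_i$ is a finite subset of $S_i$ that is included in no other language of $\mathcal C$. It is* minimal *if none of its proper subsets is a DFTT of $S_i$. It is* minimal-size *if no DFTT of $S_i$ has fewer elements.*

Every minimal-size DFTT is minimal. As in the chapter, a function *gives* a finite set by returning a code for the full list of its elements.

**Definition 1.3** (Gierasimczuk 2010)**.** *A learner $L$ is a* fastest learner *for $\mathcal C$ if, for every $i$ and every text $\varepsilon$ for $S_i$,*

$$L(\varepsilon{\restriction}m)=\begin{cases} i & \text{if $m$ is least such that $\mathrm{set}(\varepsilon{\restriction}m)$ includes a DFTT of $S_i$,}\\ \uparrow & \text{otherwise.}\end{cases}$$

*The class is* finitely identifiable in the fastest way *if it has a recursive fastest learner.*

## 2 Finite Learning without Fastest Learning

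The only fact we need from computability theory is that the halting set is r.e. but not recursive (Turing, 1936). For readability we use two symbols $a,b$ alongside the natural numbers. To obtain subsets of $\mathbb N$, code $a$ as $0$, $b$ as $1$ and $n$ as $n+2$.

**Theorem 2.1.** *There is a class $\mathcal C$ of two-element languages such that:*

1. *$\mathcal C$ is finitely identifiable;*
2. *$\mathcal C$ is not finitely identifiable in the fastest way;*
3. *no recursive function gives, for each $i$, a minimal DFTT of $S_i$. In particular, none gives a minimal-size DFTT.*

*Proof.* Let $k_0,k_1,\ldots$ be a recursive enumeration, without repetitions, of a nonrecursive r.e. set $K$. Put

$$S_{2n}=\{a,n\},\qquad S_{2n+1}=\{b,k_n\}.$$

These are distinct two-element sets, and $S_i$ can be computed from $i$.

(1) On a sequence $\sigma$ of length $m$, a learner that has not yet answered checks whether $\mathrm{set}(\sigma)=S_j$ for some $j\le m$, and if so answers $j$. On a text for $S_i$ this check eventually succeeds. It can succeed only with $j=i$, because $S_i$ includes no other language of the class.

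For the remaining claims, consider the proper subsets of $S_{2n}=\{a,n\}$. Neither $\emptyset$ nor $\{a\}$ is a DFTT, since both are included in $S_{2n+2}$. The only other language that could contain $n$ is $\{b,n\}$, which belongs to $\mathcal C$ exactly when $n\in K$. Hence

$$\{n\}\text{ is a DFTT of }S_{2n}\iff n\notin K.$$

(2) Apply a fastest learner $L$ to the text $n,a,a,\ldots$ for $S_{2n}$. Then

$$L(\langle n\rangle)=2n\iff n\notin K,$$

so $L$ is not recursive.

(3) The only minimal DFTT of $S_{2n}$ is $\{n\}$ if $n\notin K$, and $\{a,n\}$ if $n\in K$. A function $F$ that gives minimal DFTTs therefore satisfies

$$F(2n)=\{n\}\iff n\notin K,$$

so $F$ is not recursive. □

Claim (2) remains true if learners may be partial recursive and $\uparrow$ is read as divergence. Such a fastest learner would make the complement of $K$ r.e., and so would again make $K$ recursive.

The proof shows why inseparability can be avoided. In the earlier class both markers may be DFTTs, and a teacher is then free to return either one. This is why her answers yield only a separating set. Deleting one of the two r.e. sets from that construction does not help, because the corresponding marker then becomes a computable minimal-size DFTT. In our class the element $a$ never suffices by itself, but it always completes $n$ to a DFTT. Finite identifiability is preserved, while the minimal DFTT is unique and its size tells whether $n\in K$.

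## 3 Oracles and Enumerated Tell-Tales

Because the proof recovers $K$ itself, it also determines how strong an oracle the two tasks can require.

**Proposition 3.1.** *Let $K$ be the halting set.*

1. *For the class of Theorem 2.1, every fastest learner and every function giving minimal DFTTs computes $K$.*
2. *Every finitely identifiable class has a fastest learner and a function giving minimal DFTTs that are recursive in $K$.*

*Proof.* The first claim follows from the last two equivalences in the proof of Theorem 2.1.

For the second, a finite $D\subseteq S_i$ fails to be a DFTT exactly when a search for $j\neq i$ with $D\subseteq S_j$ halts. So $K$ decides whether a finite set is a DFTT of $S_i$.

Each $S_i$ has a DFTT. Indeed, suppose that a learner identifying the class answers on an initial segment $\sigma$ of a text for $S_i$. Then $\sigma$ begins no text for another language of the class, so $\mathrm{set}(\sigma)$ is a DFTT. With the oracle we can thus search for a DFTT of $S_i$ and then test its subsets to find a minimal one.

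The fastest learner, on input $\sigma$, asks the oracle whether some $S_i$ includes $\mathrm{set}(\sigma)$. If so, it takes the least such $i$. It answers $i$ if $\mathrm{set}(\sigma)$ is a DFTT of $S_i$ and no proper initial segment of $\sigma$ has this property. In all other cases it returns $\uparrow$. □

One could also ask less of the teacher, and let her *enumerate* a minimal DFTT without announcing when she has finished. For the class of Theorem 2.1 this is possible. To exclude it we return to the two-marker idea of Gierasimczuk and de Jongh, in a form that needs only pairs and the usual diagonal argument.

**Proposition 3.2.** *There is a finitely identifiable class of two-element languages that has no recursive fastest learner, and for which no algorithm enumerates, on each input $i$, a minimal DFTT of $S_i$.*

*Proof.* Let $\varphi_0,\varphi_1,\ldots$ be a standard numbering of the partial recursive functions, and let

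$$W=\{x\mid \varphi_e(e)=x\text{ for }e=\lfloor x/2\rfloor\}.$$

This set is r.e. and contains at most one of $2e,2e+1$ for each $e$. It is infinite, since the doubling function has infinitely many indices. Enumerate it without repetitions as $w_0,w_1,\ldots$, and put

$$S_{2e}=\{2e,2e+1\},\qquad S_{2e+1}=\{b,w_e\}.$$

These are distinct pairs, so the learner from part (1) of the proof of Theorem 2.1 identifies the class. The minimal DFTTs of $S_{2e}$ are the singletons $\{x\}$ with $x\in S_{2e}\setminus W$, and there is at least one.

An algorithm enumerating minimal DFTTs would give a total recursive $g$ with $g(e)\in S_{2e}\setminus W$, namely its first output on input $2e$. A recursive fastest learner would give such a $g$ too: run it on $\langle 2e\rangle$ and $\langle 2e+1\rangle$ in parallel, and take the first datum on which it answers. But if $g=\varphi_e$, then $g(e)\in W$ by the definition of $W$, a contradiction. □

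## 4 Conclusions and Perspectives

One nonrecursive r.e. set and a class of pairs suffice to separate finite identification from fastest finite identification. The same class admits no recursive choice of minimal or minimal-size DFTTs. Both failures come from a single undecidable question: whether the datum $n$ already determines the language.

The size of the languages in Theorem 2.1 cannot be lowered, since in a class of singletons each language is its own only DFTT and can be found by search. In terms of conclusive update, two distinct observations may always guarantee certainty, and yet no algorithm can tell whether the first was enough.
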